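# Hogwild! over Arbitrary Local Data Streams: The Communication Cost of Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hogwild! with almost linearly increasing mini-batch sizes processes $K$ samples in about $\sqrt K$ communication rounds. Its analysis requires every compute node to sample from a fixed distribution, and it does not say how many rounds are necessary. We drop all distributional assumptions: both the data and the order in which the $n$ nodes receive it are arbitrary. For smooth strongly convex losses, we ask what regret $R$ rounds can guarantee with probability $1-\delta$. Once $R$ exceeds a polylogarithmic threshold, the cost beyond single-machine regret is
$$\ln(1/\delta)\cdot\min\{K/R^2,\ n/R\}.$$
Our upper and lower bounds on this cost agree up to a constant when $n\ge K/R$, and up to $O(\ln^4K)$ otherwise. In particular, logarithmic regret with high probability takes $\Theta(\sqrt K)$ rounds when $n\ge\sqrt K$, and linearly increasing mini-batch sizes attain this. The lower bound covers all randomized protocols, including those with unlimited messages and data-triggered communication. The algorithm uses one gradient per sample and needs a gradient bound only at the minimizer.

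## 1 Introduction

Training a model on $K$ samples means solving
$$\min_{w\in\mathbb R^d}\ \sum_{t=1}^K f_t(w),\qquad f_t(w)=f(w;\xi_t).$$
We write $w_*$ for the minimizer. Sample $\xi_t$ resides at one of $n$ compute nodes, denoted $c_t$. Hogwild! (Recht et al., 2011) subtracts gradients from a shared model and allows each gradient to be computed at an outdated copy of that model.

Van Dijk et al. (2020) use this freedom to save communication. Their mini-batch sizes grow almost linearly, and they report an $O(1/K)$ rate for strongly convex problems after about $\sqrt K$ rounds. To handle heterogeneous data, they assign every iteration to a random node, so that the samples follow one fixed mixture distribution. Their lower bound concerns the error and not the number of rounds.

This leaves two questions. Can a small number of rounds cope with data that also varies over time, as when nodes change speed or local distributions drift? And is linear growth of the mini-batches optimal in any sense? We answer both for arbitrary streams, for which the standard performance measure is regret.

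**Definition 1.** A *stream* is a sequence $(c_t,f_t)_{t\le K}$, fixed before the algorithm draws its random bits. At step $t$, node $c_t$ serves a model $\hat w_t\in\mathbb R^d$ and then sees $f_t$. The *regret* is
$$\mathrm{Reg}=\sum_{t=1}^K f_t(\hat w_t)-\sum_{t=1}^K f_t(w_*).$$

A single machine that sees everything has regret $O(\ln K)$, which is optimal (Hazan et al., 2007; Abernethy et al., 2008). This is the online counterpart of the $O(1/K)$ rate. A stream is processed only once, so we want a guarantee that holds with high probability.

The obstacle is a *burst*: a short period in which the gradients of different nodes point the same way, while each node's own gradients look like noise. No node can recognize a burst alone. An unnoticed burst of length $s$ costs about $s\min\{s,n\}/K$. With $R$ rounds, a burst somewhat shorter than $K/R$ usually goes unnoticed. We show that this is essentially the only obstacle. Local steps can deal with every trend visible to a single node, and one communication at a random moment of each mini-batch deals with the rest.

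**Contributions.** In this summary the condition number is fixed.

**[I]** We give a Hogwild! algorithm that, with $R\ge C\ln^2K$ rounds, has regret
$$O\big(\ln K+\ln(1/\delta)\min\{K/R^2,\ n\ln^4K/R\}\big)$$
with probability $1-\delta$ on every stream (Theorem 1). The bound does not depend on the dimension.

**[II]** For $2^{-R}\le\delta\le1/2$, every protocol with $R$ rounds has regret $\Omega(\ln(1/\delta)\min\{K/R^2,n/R\})$ with probability greater than $\delta$ on some stream of quadratics (Theorem 2).

**[III]** Consequently, regret $O(\ln K)$ with probability $1-1/K$ takes $\Theta(\sqrt K)$ rounds if $n\ge\sqrt K$. If $\ln^2K\le n\le\sqrt K$, it takes $n$ rounds up to logarithmic factors (Corollary 2).

**[IV]** Randomization and the use of local data between rounds are both necessary for these rates. We also show that the cost is invisible in expectation: mean regret can be logarithmic while median regret is nearly linear (Section 4.3).

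## 2 Related Work

**Fixed Local Distributions.** Dekel et al. (2012) show that mini-batching preserves optimal regret for smooth losses on iid data. Qin et al. (2022) obtain $O(\sqrt K)$ rounds for Local SGD with increasing local steps on heterogeneous data. Logarithmically many rounds suffice with large mini-batches (Yu and Jin, 2019), even with high probability and heterogeneous nodes (Zhu et al., 2026). These results need gradient noise to average out within a mini-batch, which fails on an arbitrary stream. Sahu et al. (2026) study an intermediate model in which an adversary chooses the distributions.

**Arbitrary Data Streams.** Our setting is the convex analogue of the site prediction model of Kanade et al. (2012), who study expected regret for experts. Node-triggered communication follows distributed monitoring (Cormode et al., 2008). Patel et al. (2023) show that collaboration does not help against an adaptive adversary when gradients are available. Qiao and Wu (2026) study batch boundaries chosen by an adversary.

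The closest work on rounds is Wan et al. (2021). In a constrained network model with strongly convex losses, they prove an $\Omega(K/R)$ lower bound and give a blocking algorithm that nearly matches it. We recover that barrier for deterministic protocols in our model. For smooth unconstrained losses, we show that random communication times replace it by $K\ln(1/\delta)/R^2$.

**Online Learning with Few Switches.** A single learner that changes its model $S$ times can achieve expected regret $\tilde O(K/S^2)$ on smooth strongly convex losses, with dimension-dependent factors (Sherman and Koren, 2021; Agarwal et al., 2023). Sherman and Koren prove an $\Omega(K/S^2)$ bound for a restricted class of algorithms. For experts, Altschuler and Talwar (2021) convert expected guarantees into high-probability ones at logarithmic cost. These learners observe every loss. Our results show that no such conversion exists for communication rounds.

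**Techniques.** Our local forecaster combines discounted sums and Gaussian-type potentials (Kapralov and Panigrahy, 2011; McMahan and Orabona, 2014) with defensive forecasting (Vovk et al., 2005). Stepping along a predicted gradient is the optimistic step of Rakhlin and Sridharan (2013). Telescoping second moments over dyadic windows appears in selective prediction (Drucker, 2012; Qiao and Valiant, 2019). Repeating a loss before feedback can arrive is the usual lower bound device for delays (Zinkevich et al., 2009). Here the repetitions must also be hidden from a protocol that chooses when to communicate.

## 3 Hogwild! with Local Steps & Random Cuts

We first specify the class of all protocols.

**Definition 2.** In a *protocol*, the nodes share a clock and a random seed. After any step, any node may call a *communication round*, in which the nodes exchange unlimited information through the server. A node's served models and its decisions to call a round are arbitrary measurable functions of

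- the seed, the clock and the times of earlier rounds;
- the whole stream up to the last round;
- its own losses since that round.

A protocol *has $R$ rounds* if it never calls more than $R$.

Rounds scheduled by the server are a special case. Our algorithm uses much less than Definition 2 permits. Its schedule is independent of the data, and its messages contain $O(\ln K)$ vectors. It also tolerates an integer *delay* $\tau\ge0$: the result of a round called after step $t$ is not used before step $t+\tau+1$.

Below, $\mu$ and $L$ are the strong convexity and smoothness constants, $\kappa=L/\mu$, and $G$ bounds the gradients at $w_*$ (see Section 4). The map $\Pi$ is the projection onto the ball of radius $G$ around the origin. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 3.1 Asynchronous SGD over Local Data Streams

Time is divided into mini-batches $i=0,1,\ldots$ of sizes $s_i$. Each mini-batch uses two rounds.

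> **Algorithm 1.** Set $w_{-1}=w_0=0$. In mini-batch $i$:
>
> 1. All nodes use the base model $v_i=w_{i-1}$ and reset their forecasters. A *cut* $q_i$ is drawn from the shared seed, independently and uniformly in $\{1,\ldots,s_i\}$.
> 2. At step $t$, node $c_t$ forms its local forecast $h_t$ (Section 3.3) and the shared correction $b_t$ (Section 3.4). It serves
> $$\hat w_t=v_i-\frac{h_t}{10L}+b_t.\tag{1}$$
> 3. It computes $g_t=\nabla f_t(v_i)$ and the *residual* $r_t=\Pi(g_t)-h_t$, and updates its forecaster.
> 4. After the $q_i$-th step of the mini-batch, a round collects the sums of residuals that define the correction.
> 5. After the last step, a round collects $U_i=\sum_t g_t$, and the server broadcasts
> $$w_{i+1}=w_i-\eta_iU_i.\tag{2}$$

Recursion (2) is Hogwild! with reads that lag by one full mini-batch. No node has to wait if $\tau\le s_i$ for all $i$. Gradients are taken at base models, so $v_i,g_t,h_t,r_t$ do not depend on the cuts. For a given stream, only the corrections are random.

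### 3.2 Recipe for Sample Sizes and Step Sizes

Let $C_0=2\cdot10^5$. Choose $T_0\ge C_0\kappa$ and a parameter $\lambda>0$, and set $T_{i+1}=T_i+s_i$, where
$$s_i=\max\left\{1,\left\lfloor\min\left\{\frac{T_i}{C_0\kappa\ln T_i},\ \max\Big\{\sqrt{\lambda T_i},\ \frac{\lambda T_i}{n\ln^3T_i}\Big\}\right\}\right\rfloor\right\}.\tag{3}$$
Further, set
$$\eta_i=\frac4{\mu T_{i+1}}\quad(i\ge-1),\qquad \gamma_i=\frac{48}{\mu T_i},\qquad J_i=\lceil\log_2s_i\rceil.$$

While the term $\sqrt{\lambda T_i}$ is active, $s_i$ grows by about $\lambda/2$ per mini-batch. This is the linear schedule. Once $s_i$ exceeds about $n\ln^3T_i$, the growth becomes nearly geometric.

The sequence $s_i$ is nondecreasing, and
$$s_i\le T_i/4,\qquad J_i+1\le\log_2T_i,\qquad 2880\,L\gamma_is_i(J_i+1)\le1.\tag{4}$$
The last inequality follows from $2880\cdot48\le C_0\ln2$, using the first term of the minimum in (3) if $s_i>1$ and $T_i\ge C_0\kappa$ if $s_i=1$.

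In the next two subsections we fix a mini-batch, drop its index, and number its steps $1,\ldots,s$.

### 3.3 Local Steps

For $j=0,\ldots,J$ let $\rho_j=2^{-j}$. Each node keeps vectors $S_0,\ldots,S_J$, initially zero. At each of its own steps it computes
$$u_j=\frac{\rho_j\|S_j\|^2}{80G^2},\qquad \tilde h_t=\frac1{40T}\sum_{j=0}^J\rho_j(1-\rho_j)e^{u_j}S_j,\qquad h_t=\Pi(\tilde h_t).$$
After seeing $r_t$, it replaces each $S_j$ by $(1-\rho_j)S_j+r_t$.

**Lemma 1.** For every stream,
$$\sum_{t=1}^s\langle h_t,r_t\rangle\ge-\frac{G^2s}{T}.\tag{5}$$
Moreover, every interval $I$ of at most $k$ steps of the mini-batch satisfies
$$\Big\|\sum_{t\in I}r_t\Big\|^2\le4G^2k\min\{k,\ 720\,n\ln T\}.\tag{6}$$

By (5), the local step in (1) gains about $\|h_t\|^2/L$ per step overall, which pays for the forecast part of the gradients. By (6), the remaining part contains only bursts of limited size.

### 3.4 Random Cuts and Delay $\tau$

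Put $r_t=0$ for $t\notin\{1,\ldots,s\}$. For $q\in\mathbb Z$ and $j\ge0$ let
$$A_j(q)=\sum_{q-2^j<t\le q}r_t.$$
For $0\le j\le J$ define
$$p_j=\frac1{2(J+1)}+\frac{2^{j/2}}{2\sum_{k=0}^J2^{k/2}},\qquad \alpha_j=\gamma\Big(1+\sum_{k=j+1}^Jp_k\Big).$$
Then $\sum_jp_j=1$ and $\gamma\le\alpha_j\le2\gamma$.

The round at the cut $q$ gives all nodes $A_0(q),\ldots,A_J(q)$. The correction is
$$b_t=-\sum_{j=0}^J\alpha_j\frac{s}{2^j}A_j(q)\,\mathbf 1\{0<t-q-\tau\le2^j\}.\tag{7}$$
It is zero until the result of that round has arrived. At scale $j$, it assumes that the trend of the last $2^j$ steps continues for another $2^j$ steps. The factor $s/2^j$ compensates for doing this at only one location.

**Lemma 2.** Let
$$X=\sum_{t=1}^s\big(\langle r_t,b_t\rangle+15L\|b_t\|^2\big)+\frac\gamma2\Big\|\sum_{t=1}^sr_t\Big\|^2-(2+8\tau)\gamma\sum_{t=1}^s\|r_t\|^2.$$
There is an absolute constant $C_1$ such that $\mathbb E\,e^{\theta X}\le1$ for $\theta=\mu/(C_1\lambda G^2)$.

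The regret of ordinary mini-batching contains the squared norm of a sum of gradients. Lemma 2 replaces it by a sum of squared norms, as independence would. The replacement has an exponential tail whose scale is the same in every mini-batch.

## 4 Regret for Strongly Convex Problems

**Assumption 1.** Every $f_t:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

**Assumption 2.** We have $\|\nabla f_t(w_*)\|\le G$ for all $t$, and $\|w_*\|\le G/\mu$.

A stream is *admissible* if it satisfies both assumptions. No bound is assumed on gradients away from $w_*$. Throughout, $K\ge2$.

### 4.1 Upper Bound

**Theorem 1.** Let $\lambda>0$, let $T_0\ge C_0\kappa$ be large enough that $s_0\ge\tau$, and put $K'=K+T_0$. In its first $K$ steps, Algorithm 1 uses at most
$$C\Big(\kappa\ln^2K'+\min\Big\{\sqrt{K/\lambda},\ \frac{n\ln^4K'}{\lambda}\Big\}\Big)$$
rounds. For every admissible stream and every $\delta\in(0,1)$, with probability at least $1-\delta$,
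$$\mathrm{Reg}\le\frac{CG^2}{\mu}\Big(T_0+(1+\tau)\ln K+\lambda\ln\frac1\delta\Big).$$

For $\tau\le1$ we may take $T_0=C_0\kappa$. The algorithm needs neither $K$ nor $\delta$. The proof is in Supplementary Material A.

### 4.2 Lower Bound

**Theorem 2.** Let $n\ge1$ and $1\le R\le K/400$ be integers, let $0<\delta\le1/2$, and let $d\ge2K^2$. For every protocol with $R$ rounds there is an admissible stream on which, with probability greater than $\delta$,
$$\mathrm{Reg}\ \ge\ \frac{G^2}{640\,\mu}\,\min\Big\{\log_2\frac1\delta,\ R\Big\}\,\min\Big\{\frac{K}{800R^2},\ \frac nR\Big\}.$$

The stream consists of quadratics with Hessian $\mu I$, and communication may be instantaneous. The proof is in Supplementary Material B.

### 4.3 Tightness

Let $Q(R,\delta)$ be the infimum of all $x$ for which some protocol with $R$ rounds has $\Pr[\mathrm{Reg}>xG^2/\mu]\le\delta$ on every admissible stream. In this subsection $d\ge2K^2$ and $\tau=0$.

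**Corollary 1.** If $C\kappa\ln^2K\le R\le K/400$ and $2^{-R}\le\delta\le1/2$, then
$$c\ln\frac1\delta\,\min\Big\{\frac K{R^2},\frac nR\Big\}\ \le\ Q(R,\delta)\ \le\ C\Big(\kappa+\ln K+\ln\frac1\delta\,\min\Big\{\frac K{R^2},\frac{n\ln^4K}R\Big\}\Big).$$

*Proof.* The lower bound is Theorem 2. For the upper bound, apply Theorem 1 with $T_0=C_0\kappa$ and with $\lambda$ a sufficiently large constant multiple of $\min\{K/R^2,n\ln^4K/R\}$. Here $\ln K'=O(\ln K)$ because $\kappa\le K$. ∎

For $n\ge K/R$, the two bounds differ by an absolute constant factor and by the term $\kappa+\ln K$, which does not involve communication.

**Corollary 2.** Fix $\kappa$, let $K\to\infty$, and let $n\ge\ln^2K$. The least number of rounds that guarantees $\mathrm{Reg}=O(G^2\ln K/\mu)$ with probability $1-1/K$ is
$$\Omega(\min\{\sqrt K,n\})\quad\text{and}\quad O(\min\{\sqrt K,n\ln^4K\}).$$

*Proof.* For the upper bound take $\lambda=1$ in Theorem 1. For the lower bound, consider such a protocol with $R$ rounds and put $R'=\max\{R,\lceil\log_2K\rceil\}$. Either $R'>K/400$, or Theorem 2 with $\delta=1/K$ gives $\min\{K/R'^2,n/R'\}=O(1)$. In both cases $R'=\Omega(\min\{\sqrt K,n\})$. For large $K$ this exceeds $\lceil\log_2K\rceil$, so $R'=R$. ∎

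With many nodes, therefore, mini-batch sizes cannot grow faster than linearly on average, whatever the nodes compute.

**Randomization is necessary.** Taking $\delta=2^{-R}$ in Theorem 2 shows that every deterministic protocol has regret $\Omega((G^2/\mu)\min\{K/R,n\})$ on some stream. For $n\ge\sqrt K$, a deterministic protocol with $\sqrt K$ rounds thus has regret $\Omega(\sqrt K)$. Algorithm 1 has regret $O(\ln K)$ with high probability.

**Local data must be used.** Suppose that served models and communication times ignore all data received since the last round. Then Theorem 2 holds with $n/R$ deleted from the minimum (Supplementary Material B.4). Such protocols need $\Omega(\sqrt K)$ rounds in Corollary 2 even when $n$ is polylogarithmic in $K$. In that case Algorithm 1 needs only polylogarithmically many.

**The mean hides the cost.** Lemma 2 and Jensen's inequality give $\mathbb EX\le0$. By (12) below, the expected regret of Algorithm 1 with $T_0=C_0\kappa$ is therefore $O((\kappa+\ln K)G^2/\mu)$ for every $\lambda$. For $\lambda=K$ it uses $O(\kappa\ln^2K)$ rounds. Yet for $n\ge K$ and fixed $\kappa$, Theorem 2 gives a stream on which its median regret is $\Omega(G^2K/(\mu\ln^4K))$. The large regret of most runs is offset by runs with very negative regret.

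## 5 Conclusion

We determined the trade-off between regret, communication rounds and confidence for smooth strongly convex learning from arbitrary local data streams. With many nodes it is tight up to constants, and linearly increasing mini-batch sizes are optimal. With fewer nodes, local steps reduce the number of rounds to about $n$.

A factor $\ln^4K$ remains open in the second regime. Our guarantees concern streams that do not react to the algorithm's random bits, and the lower bound is proved in high dimension. We have not optimized the constants.

---

# Supplementary Material

## A Proof of the Upper Bound

We use repeatedly that $e^x\le1+x+x^2$ for $|x|\le1$.

### A.1 Local steps: proof of Lemma 1

Fix a node and one of its steps, and omit the index $t$. Since $\|r\|\le2G$ at every step, induction gives $\|S_j\|\le2G/\rho_j$.

Fix also a scale $j$ and omit that index. Then $\rho u\le1/20$. Expanding $\|(1-\rho)S+r\|^2$ shows that the new value $u'$ satisfies
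$$u'\le u+x+y,\qquad x=\frac{\rho(1-\rho)\langle S,r\rangle}{40G^2},\qquad y=\frac\rho{20}-\rho u.$$
We have
$$|x|\le\frac1{10},\qquad x^2\le\frac{\rho u}5,\qquad |y|\le\frac1{20},\qquad y^2\le\frac1{20}\Big(\frac\rho{20}+\rho u\Big).$$
Hence $(x+y)^2\le\rho u/2+\rho/200$, and
$$e^{u'}-e^u\le e^u\big(x+y+(x+y)^2\big)\le e^ux+\frac\rho2e^u(1-u)\le e^ux+\frac\rho2.$$

Define the potential $\Phi=(G^2/T)\sum_j(e^{u_j}-1)$. It starts at zero and is nonnegative. Summing the last inequality over $j$ and using $\sum_j\rho_j\le2$ gives
$$\Phi'-\Phi\le\langle\tilde h,r\rangle+G^2/T\le\langle h,r\rangle+G^2/T.$$
The second inequality is the projection property $\langle\tilde h-h,\Pi(g)-h\rangle\le0$. Summing over the node's steps, and then over all nodes, proves (5).

Next, $\langle h,r\rangle\le G\|h\|-\|h\|^2\le G^2/4$. So $\Phi$ increases by at most $G^2$ per step, and $\Phi\le sG^2$ throughout. It follows that $e^{u_j}\le1+sT\le T^2$, that is,
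$$\|S_j\|^2\le160\cdot2^jG^2\ln T.$$

Consider $k'\ge1$ consecutive steps of this node, and choose $j\le J$ with $k'\le2^j<2k'$. The update rule reads $r=S_j'-S_j+\rho_jS_j$. Summing it shows that the sum of these $k'$ residuals has norm at most $3\max\|S_j\|$. Its squared norm is therefore at most $2880\,k'G^2\ln T$.

An interval of at most $k$ global steps splits into at most $n$ such runs, one per node. By Cauchy–Schwarz, its residual sum has squared norm at most $2880\,nkG^2\ln T$. Together with the trivial bound $4G^2k^2$, this proves (6). ∎

### A.2 Random cuts: proof of Lemma 2

If $s=1$, then $b_1=0$ and $X\le0$. Assume $s\ge2$. Then (3) implies
$$s\min\{s,\ n\ln^3T\}\le\lambda T.\tag{8}$$

**Notation.** Define the deterministic window energies
$$V_j=2^{-j}\sum_{q\in\mathbb Z}\|A_j(q)\|^2,\qquad 0\le j\le J+1.$$
We have $V_0=\sum_t\|r_t\|^2$. At least $2^J$ windows of length $2^{J+1}$ contain the whole mini-batch, so $V_{J+1}\ge\frac12\|\sum_tr_t\|^2$.

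Let $B_j(q)=A_j(q+\tau+2^j)$. This is the sum of the residuals on which scale $j$ of (7) acts. For the random cut $q$, put
$$P_j=\frac s{2^j}\langle A_j(q),B_j(q)\rangle,\qquad W_j=\frac s{2^{j+1}}\big(\|A_j(q)\|^2+\|B_j(q)\|^2\big).$$
Then $|P_j|\le W_j$ and $\mathbb EW_j\le V_j$. By (6),
$$W_j\le M_j:=4G^2s\min\{2^j,\ 720\,n\ln T\}.$$

**Step 1: separating the scales.** By (7), $\sum_t\langle r_t,b_t\rangle=-\sum_j\alpha_jP_j$. With $y_j=\alpha_js2^{-j}\|A_j(q)\|$ we also have
$$\sum_t\|b_t\|^2\le\sum_{j,k}2^{\min\{j,k\}}y_jy_k\le6\sum_j2^jy_j^2\le48\gamma^2s\sum_jW_j.$$
The middle inequality uses $2^{\min\{j,k\}}=2^{j/2}2^{k/2}2^{-|j-k|/2}$ and $\sum_{m\in\mathbb Z}2^{-|m|/2}<6$.

By (4), $720L\gamma^2s\le\gamma/(4(J+1))\le\gamma p_j/2$. Therefore
$$\sum_t\big(\langle r_t,b_t\rangle+15L\|b_t\|^2\big)\le\sum_jY_j,\qquad Y_j=-\alpha_jP_j+\frac{\gamma p_j}2W_j.$$

**Step 2: the mean.** We claim that
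$$\sum_j\alpha_j\mathbb EP_j\ \ge\ \gamma V_{J+1}+\gamma\sum_{j=0}^Jp_jV_j-(2+8\tau)\gamma V_0.\tag{9}$$
The product $\langle A_j(q),B_j(q)\rangle$ vanishes for $q\notin\{1,\ldots,s\}$. So $\mathbb EP_j=2^{-j}\sum_{q\in\mathbb Z}\langle A_j(q),B_j(q)\rangle$.

If $\tau=0$, then $A_j(q)+B_j(q)=A_{j+1}(q+2^j)$. Expanding the square gives $\mathbb EP_j=V_{j+1}-V_j$. For any numbers $x_0,\ldots,x_{J+1}$, summation by parts gives
$$\sum_{j=0}^J\alpha_j(x_{j+1}-x_j)=\gamma x_{J+1}+\gamma\sum_{j=0}^Jp_jx_j-2\gamma x_0.$$
This proves (9), with equality, for $\tau=0$.

For general $\tau$, counting the cuts that pair two given steps yields
$$\sum_j\alpha_j\mathbb EP_j=\sum_{\ell\ge1}\phi(\ell-\tau)\sum_t\langle r_t,r_{t+\ell}\rangle,\qquad \phi(\ell)=\sum_j\frac{\alpha_j}{2^j}\big(\min\{\ell,\,2^{j+1}-\ell\}\big)_+.$$
The kernel $\phi$ vanishes for $\ell\le0$. For $\ell\ge1$, put $F_j(\ell)=(1-\ell2^{-j})_+$. The $j$-th term of $\phi(\ell)$ equals $2\alpha_j(F_{j+1}(\ell)-F_j(\ell))$, and $F_0(\ell)=0$. The same summation by parts gives
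$$\phi(\ell)=2\gamma\Big(F_{J+1}(\ell)+\sum_jp_jF_j(\ell)\Big).$$
On $\ell\ge1$ this is nonincreasing, at most $4\gamma$, and eventually zero. So $\phi$ has total variation at most $8\gamma$, and $\sum_\ell|\phi(\ell-\tau)-\phi(\ell)|\le8\gamma\tau$. Since $|\sum_t\langle r_t,r_{t+\ell}\rangle|\le V_0$, the delay changes the left side of (9) by at most $8\gamma\tau V_0$. This proves the claim.

**Step 3: the exponential moment.** We have $p_j\ge2^{(j-J)/2}/7$, $p_j\ge1/(2(J+1))$ and $2^J<2s$. With (4) and (8), this gives
$$\frac{25\gamma M_j}{2p_j^2}\le50\gamma G^2s\min\{98s,\ 2880\,n(J+1)^2\ln T\}\le\frac{C_1\lambda G^2}\mu=\frac1\theta$$
for a suitable absolute constant $C_1$.

Put $\theta_j=\theta/p_j$, so that $\theta_j\le2p_j/(25\gamma M_j)$. Since $|Y_j|\le\frac52\gamma W_j$, we obtain $\theta_j|Y_j|\le1$ and
$$\theta_j\,\mathbb EY_j^2\le\theta_j\cdot\tfrac{25}4\gamma^2M_jV_j\le\tfrac12\gamma p_jV_j.$$
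Consequently
$$\ln\mathbb Ee^{\theta_jY_j}\le\theta_j\mathbb EY_j+\theta_j^2\mathbb EY_j^2\le\theta_j\big(-\alpha_j\mathbb EP_j+\gamma p_jV_j\big).$$
Hölder's inequality with exponents $1/p_j$, followed by (9), gives
$$\ln\mathbb Ee^{\theta\sum_jY_j}\le\sum_jp_j\ln\mathbb Ee^{\theta_jY_j}\le\theta\big(-\gamma V_{J+1}+(2+8\tau)\gamma V_0\big).$$
By Step 1, $X\le\sum_jY_j+\gamma V_{J+1}-(2+8\tau)\gamma V_0$. The lemma follows. ∎

### A.3 The server recursion

Let $I$ be the number of mini-batches that meet $\{1,\ldots,K\}$. For the analysis, complete the last one with losses $\frac\mu2\|w-w_*\|^2$ at node 1. This changes no earlier served model, preserves Assumptions 1 and 2, and can only increase the regret. Sums over $i$ run from $0$ to $I-1$, and $t\in i$ means that step $t$ belongs to mini-batch $i$.

For $t\in i$ define
$$D_t=f_t(w_*)-f_t(v_i)-\langle g_t,w_*-v_i\rangle,\qquad o_t=g_t-\Pi(g_t).$$
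Thus $g_t=r_t+h_t+o_t$. Strong convexity gives $D_t\ge\frac\mu2\|v_i-w_*\|^2$. Convexity and smoothness give $\|g_t-\nabla f_t(w_*)\|^2\le2LD_t$ (Nesterov, 2004, Theorem 2.1.5). Since $\nabla f_t(w_*)$ lies in the ball of radius $G$, it follows that
$$\|o_t\|^2\le2LD_t.$$

By (2),
$$\langle U_i,w_i-w_*\rangle=\frac{\|w_i-w_*\|^2-\|w_{i+1}-w_*\|^2}{2\eta_i}+\frac{\eta_i}2\|U_i\|^2.$$
Since $\frac1{2\eta_i}-\frac1{2\eta_{i-1}}=\frac{\mu s_i}8$, summation gives
$$\sum_i\langle U_i,w_i-w_*\rangle\le\frac{\mu T_0}8\|w_*\|^2+\sum_i\Big(\frac{\mu s_i}8\|w_i-w_*\|^2+\frac{\eta_i}2\|U_i\|^2\Big).$$

With $U_{-1}=0$ we have $v_i-w_i=\eta_{i-1}U_{i-1}$. Using $\mu s_i\eta_{i-1}/4=s_i/T_i\le1/2$, we get
$$\frac{\mu s_i}8\|w_i-w_*\|^2\le\frac12\sum_{t\in i}D_t+\frac{\eta_{i-1}}2\|U_{i-1}\|^2.$$
We also have
$$\langle U_i,v_i-w_i\rangle\le\frac{\eta_{i-1}}2\big(\|U_i\|^2+\|U_{i-1}\|^2\big).$$

In these bounds the total coefficient of $\|U_i\|^2$ is at most $2\eta_{i-1}=\gamma_i/6$. Moreover,
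$$\|U_i\|^2\le3\Big\|\sum_{t\in i}r_t\Big\|^2+3s_i\sum_{t\in i}\big(\|h_t\|^2+2LD_t\big),$$
and $L\gamma_is_i\le1/20$ by (4). Since $f_t(v_i)-f_t(w_*)=\langle g_t,v_i-w_*\rangle-D_t$, we conclude that
$$\sum_i\sum_{t\in i}\big(f_t(v_i)-f_t(w_*)\big)\le\frac{T_0G^2}{8\mu}+\sum_i\frac{\gamma_i}2\Big\|\sum_{t\in i}r_t\Big\|^2+\sum_t\Big(\frac{\|h_t\|^2}{40L}-\frac{D_t}4\Big).\tag{10}$$

### A.4 Proof of Theorem 1

**Regret.** Let $t\in i$ and $y=b_t-h_t/(10L)$. Smoothness and the inequality $\langle o_t,y\rangle\le D_t/4+2L\|y\|^2$ give
$$f_t(\hat w_t)-f_t(v_i)\le\frac{D_t}4+\langle h_t+r_t,y\rangle+\frac{5L}2\|y\|^2.$$
We substitute the two bounds
$$\frac{5L}2\|y\|^2\le\frac{\|h_t\|^2}{20L}+5L\|b_t\|^2,\qquad \langle h_t,b_t\rangle\le\frac{\|h_t\|^2}{40L}+10L\|b_t\|^2$$
and obtain
$$f_t(\hat w_t)-f_t(v_i)\le\frac{D_t}4-\frac{\|h_t\|^2}{40L}-\frac{\langle h_t,r_t\rangle}{10L}+\langle r_t,b_t\rangle+15L\|b_t\|^2.\tag{11}$$

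Sum (11) over all steps and add (10). The terms in $D_t$ and $\|h_t\|^2$ cancel. Let $X_i$ be the variable of Lemma 2 for mini-batch $i$. By (5) and $\|r_t\|\le2G$,
$$\mathrm{Reg}\le\frac{T_0G^2}{8\mu}+\frac{C(1+\tau)G^2}{\mu}\sum_i\frac{s_i}{T_i}+\sum_iX_i.\tag{12}$$
Since $T_I\le2K'$, we have $\sum_is_i/T_i\le2\ln(T_I/T_0)\le C\ln K$.

The residuals are deterministic, so $X_i$ is a function of $q_i$ alone. Hence the $X_i$ are independent, and Lemma 2 gives $\mathbb Ee^{\theta\sum_iX_i}\le1$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_iX_i\le\frac{C_1\lambda G^2}\mu\ln\frac1\delta.$$
This proves the regret bound.

**Rounds.** At most $2I$ rounds are used. If $i(t)$ is the mini-batch containing step $t$, then $I\le1+\sum_{t\le K}1/s_{i(t)}$ and $t/2\le T_{i(t)}\le K'$. Using $\max\{1,\lfloor x\rfloor\}\ge x/2$ in (3) gives
$$\frac1{s_{i(t)}}\le\frac{4C_0\kappa\ln K'}t+4\min\Big\{\frac1{\sqrt{\lambda t}},\ \frac{n\ln^3K'}{\lambda t}\Big\}.$$
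Summing over $t\le K$ completes the proof. ∎

## B Proof of the Lower Bound

### B.1 A random stream with hidden bursts

Set
$$N=400R,\qquad \nu=\min\{n,\lfloor K/N\rfloor\},\qquad \ell=\Big\lfloor\frac K{N\nu}\Big\rfloor\ge\frac K{2N\nu},$$
$$k=\min\{\log_2(1/\delta),R\}\ge1,\qquad m=40k,\qquad \beta=m/N\le1/10.$$

Divide the first $N\ell\nu$ steps into $N$ *blocks*. Each block consists of $\ell$ *slots* of $\nu$ consecutive steps. Within each slot, nodes $1,\ldots,\nu$ act once each, in this order.

Give every slot its own $2N$ coordinates of $\mathbb R^d$. This uses $2N^2\ell\le2K^2$ coordinates. Put $g=G/2$. A *sign vector* of a slot has independent uniform entries $\pm g/\sqrt{2N}$ on that slot's coordinates and zeros elsewhere. Its norm is $g$.

The losses are
$$f_t(w)=\frac\mu2\|w\|^2-\langle z_t,w\rangle.$$
Each block is independently a *burst* with probability $\beta$, and is *ordinary* otherwise.

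- In an ordinary block, every step receives a fresh sign vector of its slot.
- In a burst, every slot receives one fresh sign vector, which is used at all its $\nu$ steps.

Any steps after the last block go to node 1 and have $z_t=0$. The sequence of vectors that one node sees within a block has the same distribution for both types of block.

With $Z=\sum_tz_t$ we have $w_*=Z/(\mu K)$. Therefore $\|w_*\|\le g/\mu$ and $\|\nabla f_t(w_*)\|=\|Z/K-z_t\|\le G$. Every realization is admissible.

Let $B$ be the number of bursts. Different slots are orthogonal, so $\|Z\|^2\ge B\ell\nu^2g^2$. Put $a=m\nu g^2/(16\mu N)$. If $B\ge m/2$, then
$$-\sum_tf_t(w_*)=\frac{\|Z\|^2}{2\mu K}\ge\frac{B\nu g^2}{4\mu N}\ge2a.\tag{13}$$
Since $\mathbb EB=m$, the Chernoff bound gives $\Pr[B<m/2]\le e^{-m/8}$.

### B.2 The protocol can miss every burst

Call a block *inspected* if a round is called immediately after one of its steps. Let $\mathcal H$ be the event that no burst is inspected.

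**Lemma 3.** $\Pr[\mathcal H]\ge e^{-4\beta R}=e^{-m/100}$.

*Proof.* Fix a block. Condition on the seed and on the types and data of all earlier blocks.

For each node $c$, let $\mathcal E_c$ be the event that $c$ would call a round after some step of this block if no round had occurred earlier in the block. The block is inspected exactly when some $\mathcal E_c$ occurs. By Definition 2, $\mathcal E_c$ depends only on the vectors that $c$ sees in the block. Its probability is therefore the same for both types of block. Let $\sigma=\sum_c\Pr[\mathcal E_c]$.

In a burst, the union bound shows that the inspection probability $\pi'$ is at most $\min\{1,\sigma\}$. In an ordinary block the events $\mathcal E_c$ are independent, so the inspection probability $\pi$ satisfies
$$\pi\ge1-e^{-\sigma}\ge\tfrac12\min\{1,\sigma\}\ge\pi'/2.$$

Let $H_i$ indicate that no burst among the first $i$ blocks is inspected. Let $R_i\le R$ count the inspected blocks among them, and put $\Lambda_i=H_ie^{4\beta R_i}$. With the conditioning above applied to block $i$,
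$$\mathbb E[\Lambda_i\mid\text{past}]=\Lambda_{i-1}\Big(1+(1-\beta)\pi(e^{4\beta}-1)-\beta\pi'\Big)\ge\Lambda_{i-1},$$
because $(1-\beta)(e^{4\beta}-1)\ge2\beta$. Hence $1=\Lambda_0\le\mathbb E\Lambda_N\le e^{4\beta R}\Pr[\mathcal H]$. ∎

### B.3 A protocol that misses every burst gains little

**Lemma 4.** $\Pr\big[\mathcal H\text{ and }\sum_tf_t(\hat w_t)<-a\big]\le e^{-m/8}$.

*Proof.* Condition on the seed and on the types of all blocks. Define a *unit* to be one step of an ordinary block or one slot of a burst. Each unit has at most $\nu$ steps and uses one fresh sign vector.

Let $x_t$ be the model that node $c_t$ would serve at step $t$ if no round had been called after an earlier step of the same unit. Each node acts at most once per unit. Hence all the $x_t$ of a unit are determined before its sign vector $z$ is drawn. On $\mathcal H$ we have $x_t=\hat w_t$ in every unit.

Put $\vartheta=2N\mu/(\nu g^2)$. Using $\cosh x\le e^{x^2/2}$ and Cauchy–Schwarz, with sums over one unit, we get
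$$\mathbb E_z\exp\Big(\vartheta\Big\langle z,\sum_tx_t\Big\rangle\Big)\le\exp\Big(\frac{\vartheta^2g^2}{4N}\Big\|\sum_tx_t\Big\|^2\Big)\le\exp\Big(\frac{\vartheta\mu}2\sum_t\|x_t\|^2\Big).$$
Iterating over the units gives $\mathbb E\exp(-\vartheta\sum_tf_t(x_t))\le1$, where the sum now runs over all blocks. The steps after the last block have nonnegative loss. By Markov's inequality, the probability in the lemma is at most $e^{-\vartheta a}=e^{-m/8}$. ∎

### B.4 Proof of Theorem 2

By (13) and Lemmas 3 and 4, over the random stream and the seed,
$$\Pr[\mathrm{Reg}\ge a]\ge e^{-m/100}-2e^{-m/8}=e^{-0.4k}\big(1-2e^{-4.6k}\big)>2^{-k}\ge\delta,$$
where the strict inequality uses $k\ge1$. The stream is independent of the seed, so some fixed realization also satisfies $\Pr[\mathrm{Reg}\ge a]>\delta$. Finally,
$$a=\frac{k\nu G^2}{640\,\mu R},\qquad \nu\ge\min\Big\{n,\frac K{800R}\Big\}.$$
This proves Theorem 2. ∎

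It remains to treat protocols that ignore all data received since the last round. For these, take $\nu=\lfloor K/N\rfloor$ and assign the steps to nodes in any fixed way. In Lemma 3, whether a block is inspected is determined by the past, so $\pi=\pi'$. In Lemma 4, the $x_t$ are still determined before their unit begins. The rest of the proof is unchanged and gives the bound without the term $n/R$, as claimed in Section 4.3.
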